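# Parity Games of Bounded $\vec{\mathcal S}$-DAG-Width in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatzel and Schröder solve parity games of $\vec{\mathcal S}$-DAG-width $k$ in polynomial time, with an exponent that grows with $k$. Since 2026 all parity games are known to be solvable in polynomial time, but the best explicit bound we know of is $O(n^{41})$. We compute the winning regions deterministically in time $n^{2+o(1)}+2^{O(k^{20})}$ whenever the $\vec{\mathcal S}$-DAG-width or the directed treewidth is at most $k$. The numbers of edges and priorities are unrestricted, and no decomposition has to be supplied. For bounds in terms of $n$, the exponent $2$ is optimal.

## 1 Introduction

Small separators make many graph problems tractable, and parity games are one example: Obdržálek [Obd03] solved them in polynomial time on graphs of bounded treewidth. Treewidth ignores the directions of edges, however, and is large even on dense acyclic digraphs.

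Directed width measures avoid this defect. Polynomial algorithms were found for bounded DAG-width [BDHK06] and, given a decomposition, for bounded Kelly-width [HK08]. For $n$ vertices, $d$ priorities and DAG-width $k$, Fearnley and Schewe [FS13] obtained the bound $O(n^{k+3}k^{k+2}(d+1)^{3k+2})$. Hatzel and Schröder [HS24] extended polynomial solvability to bounded $\vec{\mathcal S}$-DAG-width, again with an exponent depending on the width. This measure lies between DAG-width and directed treewidth [JRST01], for which the problem was listed as open in [BDK14].

In 2026, OpenAI's recursive price search gave a polynomial algorithm for all parity games. Comin [Com26] gives an account of it and, using a search of Hajiaghayi and Mittal, proves a bound of $O(m+n^{40}(d+1))$ operations for games with $m$ edges. The remaining question for a width measure is therefore how fast an algorithm it permits.

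In this paper we determine the optimal exponent of $n$ for both $\vec{\mathcal S}$-DAG-width and directed treewidth. In place of an $\vec{\mathcal S}$-DAG we use an *$(r,N)$-hierarchy*, which repeatedly deletes at most $N$ vertices to obtain acyclically arranged parts whose size bound is $r$ times smaller. Section 3 constructs it.

**Proposition 1.1.** *Given an $n$-vertex digraph and integers $k\ge1$ and $2\le r\le n$, one can, in deterministic time $2^{O(k)}n^2(\log n)^{O(1)}$, either compute an $(r,N)$-hierarchy with $N=O(kr\log r)$ or correctly report that both its $\vec{\mathcal S}$-DAG-width and its directed treewidth exceed $k$.*

Section 4 proves the main result.

**Theorem 1.2.** *There is a deterministic algorithm that computes the winning regions of every $n$-vertex parity game of $\vec{\mathcal S}$-DAG-width or directed treewidth at most $k$ in time*
$$n^{2+O(1/\log\log n)}+2^{O(k^{20})}.$$
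*It needs neither $k$ nor a decomposition. The second term is absent if $k\le(\log n)^{1/10}$.*

The hidden constants are absolute, but far too large for practical use. On dense games of bounded width the algorithm runs in almost linear time.

The exponent $2$ cannot be lowered. Take two groups of about $n/2$ vertices owned by Odd, and two 2-cycles, one won by each player. Join the first group to Even's cycle and the second to Odd's. Even wins from the whole first group exactly if no edge leads from it to the second. These games have bounded width, and deciding this takes $\Omega(n^2)$ probes of the adjacency matrix.

The proof builds on several earlier ideas.

* Learning a fixed point from the sign at a coordinate of largest error underlies the query algorithm of Chen, Li and Yannakakis [CLY24].
* Choosing prices by minimising a convex function of weighted bids, staking only part of each weight, and returning medians all come from OpenAI's search, as presented in [Com26, Section 4].
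* Our way of remembering old weights follows Bousquet and Warmuth [BW02].
* Summarising a strategy by the priorities between separator vertices is the idea behind [Obd03, BDHK06, HS24]. Signed powers as priority weights appear in [Jur98].

The new step is to make the recursion lose only a constant factor per level of the hierarchy. Most calls get $O(r)$ rounds, too few to be reliable, and one wrong answer can mislead every part that is processed after it. We show that each node nevertheless *originates* few errors (Lemma 4.5).

## 2 Preliminaries

Logarithms are binary unless written $\ln$, and $[a,b]$ is an interval of integers. We use a word RAM with $O(\log n)$-bit words and assume that each priority fits in a word.

### 2.1 Digraphs

Digraphs are finite and have no parallel edges. A digraph $D$ is *$k$-separable* if for every $W\subseteq V(D)$ there is a set $Z$ of at most $k$ vertices such that each strong component of $D-Z$ contains at most $|W|/2$ vertices of $W$. Induced subgraphs inherit this property. A set $Z$ is *balanced* if each strong component of $D-Z$ has at most $\frac45|V(D)|$ vertices.

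A *haven of order $q$* assigns to every $Z$ with $|Z|<q$ a strong component $\beta(Z)$ of $D-Z$, such that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$. We need one fact about directed treewidth: a haven of order $q$ forces it to be at least $q-1$ [JRST01].

### 2.2 Directed separations and $\vec{\mathcal S}$-DAGs

A *separation* $(A\to B)$ satisfies $A\cup B=V(D)$ and has no edge from $B\setminus A$ to $A\setminus B$. Write $(A\to B)\le(A'\to B')$ if $A\subseteq A'$ and $B\supseteq B'$.

An *$\vec{\mathcal S}$-DAG* [HS24] is a DAG of maximum out-degree at most two whose edges carry separations that are nondecreasing along paths. For a node $t$, let $A_t$ be the union of the first sides and $B_t$ the intersection of the second sides on its incoming edges. Then $(A_t\to B_t)$ is a separation, equal to $(\emptyset\to V(D))$ at a source. Let $A'_t$ be the intersection of the sets $A_c$ over the children $c$ of $t$, with $A'_t=V(D)$ at a sink.

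The *bag* of $t$ is $A'_t\cap B_t$. The *$\vec{\mathcal S}$-DAG-width* of $D$ is the least possible maximum bag size.

### 2.3 Parity games

A parity game is a digraph $(V,E)$ without sinks, together with an owner (Even or Odd) and a priority $\Omega(v)$ for each vertex. The owner of the current vertex chooses the next edge. Even wins a play if the largest priority seen infinitely often is even.

Sort the vertices by priority and give the $i$-th one the number in $\{2i-1,2i\}$ of the same parity. This preserves winners, so we assume that $\Omega\colon V\to[1,2n]$ is injective. Sorting in the opposite order handles the smallest-priority convention of [HS24].

By positional determinacy [EJ91], $V$ is partitioned into the winning regions $W_0$ of Even and $W_1$ of Odd. Moreover, there is a digraph $G_0$ on $W_0$ that keeps one outgoing edge of each vertex of Even and all outgoing edges of each vertex of Odd, and in which the largest priority on every closed walk is even. There is a corresponding digraph $G_1$ on $W_1$ for Odd.

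## 3 How to obtain a hierarchy

**Definition 3.1.** Let $J=\lceil\log n/\log r\rceil$. An *$(r,N)$-hierarchy* of $D$ is a rooted ordered tree whose nodes $t$ carry a nonempty set $U_t\subseteq V(D)$ and a *separator* $S_t\subseteq U_t$ of size at most $N$, subject to the following.

1. The root has level $J$ and carries $V(D)$. A child lies one level below its parent.
2. A node of level $j$ has $|U_t|\le r^j$. At level $1$, $S_t=U_t$.
3. A node has at most $2r$ children, and their sets partition $U_t\setminus S_t$.
4. No edge leads from the set of a child to the set of a later child.

**Lemma 3.2.** *A digraph of $\vec{\mathcal S}$-DAG-width or directed treewidth at most $k$, where $k\ge1$, is $3k$-separable.*

*Proof.* Suppose that $W$ witnesses the contrary. For $|Z|\le3k$ let $\beta(Z)$ be the strong component of $D-Z$ containing more than half of $W$. This is a haven of order $3k+1$, so the directed treewidth exceeds $k$.

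Suppose there is an $\vec{\mathcal S}$-DAG of width at most $k$. Monotonicity along paths gives $A_t\subseteq A'_t$, so $Z_t=A_t\cap B_t$ lies in the bag of $t$. Call $t$ *heavy* if $\beta(Z_t)\cap A_t=\emptyset$. Every source is heavy.

Let $t$ be heavy, and let $Z$ be the union of its bag and the sets $Z_c$ of its children. Then $|Z|\le3k$. The set $\beta(Z)$ lies in $B_t$ and avoids the bag, so it avoids $A'_t$. Hence $t$ has a child $c$ such that $\beta(Z)\subseteq\beta(Z_c)$ has a vertex outside $A_c$. Since $\beta(Z_c)$ is strongly connected and avoids $Z_c$, it lies entirely outside $A_c$. Thus every heavy node has a heavy child, which is impossible in a finite DAG. ∎

Anand, Lee, Li and Saranurak [ALLS25] find small balanced sets by a randomised algorithm in linear time for fixed $k$. To stay deterministic we combine standard region growing [LR99] with multiplicative weights, and then shrink the result as in [JRST01].

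**Lemma 3.3.** *In a $k$-separable digraph $D$ on $n$ vertices, a balanced set of size $O(k\log 2n)$ can be computed in time $n^2(k\log 2n)^{O(1)}$.*

*Proof.* Put $\gamma=400k\ln(2n)/n$. If $\gamma>1$, return $V(D)$. Otherwise $n\ge20$. Start with lengths $\ell(v)=1$, write $\Lambda=\sum_v\ell(v)$, and repeat the following pass.

Replace each vertex $v$ by a directed path on $\lceil n\ell(v)/\Lambda\rceil$ vertices, entered at its start and left at its end. Mark one vertex on each path. The new digraph has at most $2n$ vertices.

Choose a remaining vertex $c$, and grow an out-ball and an in-ball around it in the remaining digraph. Each search stops at the first radius $i$ with $|B_{i+1}|\le(1+\gamma)|B_i|$. Since $(1+\gamma)^i\le2n$, we have $i\le n/(200k)$. If one of the two balls $B_i$ has at most $4n/5$ marked vertices, delete it together with its *boundary* $B_{i+1}\setminus B_i$, and choose a new centre.

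We run the two searches in lockstep, scanning one vertex at a time. A deletion then costs $O(n|B_i|)$, so a pass costs $O(n^2)$.

*Case 1: everything is deleted.* Return the set $Z$ of original vertices whose paths meet a boundary. Then $|Z|\le2\gamma n$. A strong component of $D-Z$ with at least two vertices lifts to a strongly connected set avoiding all boundaries. This set lies inside the first deleted ball that it meets. Hence $Z$ is balanced.

*Case 2: both balls around some $c$ have more than $4n/5$ marked vertices.* For each marked $v\ne c$ in both balls, take a closed walk through $c$ and $v$ with at most $n/(100k)$ edges. This gives between $3n/5-1$ and $n$ closed walks in $D$. The vertex set of each has total length at most $\Lambda/(100k)$. If $a(u)$ of the walks contain $u$, multiply $\ell(u)$ by $1+a(u)/n$. Then start a new pass.

This update multiplies $\Lambda$ by at most $1+1/(100k)$. Let $Z^*$ be given by $k$-separability for $W=V(D)$. The walks avoiding $Z^*$ lie in one strong component of $D-Z^*$, so there are at most $n/2$ of them. At least $n/20$ walks therefore meet $Z^*$, and $\prod_{u\in Z^*}\ell(u)$ grows by a factor of at least $1.05$. After $p$ updates,
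$$1.05^p\le\Lambda^k\le n^ke^{p/100}.$$
So there are $O(k\log 2n)$ passes, and all lengths have $(k\log 2n)^{O(1)}$ bits. ∎

**Lemma 3.4.** *In a $k$-separable digraph on $n$ vertices, a balanced set of size at most $4k$ can be computed in time $2^{O(k)}n^2(\log 2n)^{O(1)}$.*

*Proof.* Start with the set $Z$ from Lemma 3.3. While $|Z|>4k$, choose $W\subseteq Z$ of size $4k+1$.

Let $Z^*$ be given by $k$-separability for $W$. List the strong components of $D-Z^*$ in reverse topological order, followed by the vertices of $Z^*$. Cut after the shortest prefix containing at least a quarter of $W$. This partitions $W$ into sets $W',W''$ of size at most $3k$ such that $Z^*$ meets every path from $W'$ to $W''$. By trying all partitions and computing vertex cuts, we find such a partition and a cut $Y$ with $|Y|\le k$ in time $2^{O(k)}n^2$.

If $Y$ is balanced, return it. Otherwise let $C$ be the strong component of $D-Y$ with more than $4n/5$ vertices. It meets at most one of $W'$ and $W''$, so
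$$Z'=(Z\setminus W)\cup Y\cup(W\cap C)$$
is smaller than $Z$. A strongly connected set of more than $4n/5$ vertices avoiding $Z'$ would lie in $C$, and would therefore avoid $Z$. So $Z'$ is balanced, and we continue with it. ∎

*Proof of Proposition 1.1.* At a node of level $j\ge2$, repeatedly apply Lemma 3.4, with parameter $3k$, to every strong component of $D[U_t]-S_t$ with more than $r^{j-1}$ vertices. Add the resulting sets to $S_t$, which is initially empty. There are $O(\log r)$ generations, each with at most $r$ such components, so $|S_t|=O(kr\log r)$.

List the remaining components in reverse topological order and pack them greedily into consecutive parts of size at most $r^{j-1}$. Two consecutive parts together exceed this size, so there are at most $2r$ parts. They become the children.

The sets processed in one generation of one level are disjoint, which gives the time bound. If Lemma 3.3 exceeds its number of passes, or Lemma 3.4 finds no partition, then $D$ is not $3k$-separable. By Lemma 3.2 both widths then exceed $k$. ∎

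## 4 Solving parity games

Throughout this section $n$ exceeds a sufficiently large absolute constant. Put
$$r=\lceil(\log n)^{1/10}\rceil,\qquad \Delta=\lceil\log\log n\rceil,\qquad Q=\lceil\log^2n\rceil.$$
Fix an $(r,N)$-hierarchy with $N=O(r^2\log r)$, and put $K=N^3\Delta$. Then
$$J=\Theta(\log n/\log\log n),\qquad K\le(\log n)^{0.6+o(1)},\qquad NK\le(\log n)^{0.8+o(1)}.$$

### Prices and bids

A *price* is a polynomial in $\mathbb Z[X]$. We order prices by declaring those with positive leading coefficient to be positive. The algorithm assigns a price $x_v$ to each vertex, and its final sign will identify the winner.

A *bid* on a set $S$ consists of a sign $\varepsilon\in\{\pm1\}$ and prices $b_u$ for the elements $u$ of some subset of $S$. Given prices $y$ on $S$, its *surplus* at $u$ is $\varepsilon(b_u-y_u)$. Let $\theta$ be the largest surplus, with $\theta=-\infty$ for an empty bid. Call the elements attaining it *maximisers*. For $f\in\{\pm1\}^S$, the *gain* of the bid is
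$$g(y,f)=\begin{cases}-1&\text{if }\theta\ge0\text{ and }f_u\ne\varepsilon\text{ for some maximiser }u,\\ +1&\text{if }\theta>0\text{ and }f_u=\varepsilon\text{ for every maximiser }u,\\ 0&\text{otherwise.}\end{cases}$$

The next lemma is the market argument of the price search, adapted to polynomials.

**Lemma 4.1.** *For finitely many bids $e$ with weights $w_e\ge0$, there are prices $y$ such that $\sum_ew_eg_e(y,f)\le0$ for every $f$. One can take $y$ to be the unique solution of $|S|$ equations of the forms*
$$y_u=0,\qquad y_u=b_u,\qquad y_u-y_v=b_u-b_v,$$
*where each equation uses at most one bid.*

*Proof.* First let the bids be real. The function $\Phi(y)=\sum_ew_e\max(0,\theta_e(y))$ is nonnegative, and it is affine on each closed cell of the arrangement of the listed hyperplanes. Each cell lies in an orthant, so $\Phi$ attains its minimum at a vertex of the arrangement. Its one-sided derivative in direction $f$ is $-\sum_ew_eg_e(y,f)$, and this is nonnegative at a minimum.

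Now let the bids be polynomials. A nonsingular system of $|S|$ listed equations corresponds to a spanning tree on $S$ and one extra vertex representing $0$. Each coordinate of its solution is therefore a signed sum of at most $2|S|$ bid values. There are finitely many such solutions. Substitute for $X$ a real number large enough to preserve all comparisons that define their gains, and apply the real case. ∎

### The algorithm

Introduce two extra vertices $\oplus$ and $\ominus$ with the fixed prices $X^{2n+1}$ and $-X^{2n+1}$. At the root put $\mathrm{Anc}=\{\oplus,\ominus\}$ and $\mathrm{Low}=\emptyset$. For the children $c_1,c_2,\dots$ of $t$ put
$$\mathrm{Anc}(c_i)=\mathrm{Anc}(t)\cup S_t,\qquad \mathrm{Low}(c_i)=\mathrm{Low}(t)\cup U_{c_1}\cup\dots\cup U_{c_{i-1}}.$$
We call the elements of $\mathrm{Anc}(t)$ *anchors*. By induction, Definition 3.1 gives:

(∗) Edges leaving $U_t$ end in $\mathrm{Low}(t)\cup\mathrm{Anc}(t)$, and edges leaving $\mathrm{Low}(t)$ end in $\mathrm{Anc}(t)$.

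Number the nodes $2,4,6,\dots$ in post-order, and let $s(t)$ be the number of $t$. Let $s^-(t)$ be the smallest number in the subtree of $t$, minus $2$. Put $M=s(\mathrm{root})+1\le2nJ+1$.

A *hypothesis* at $t$ consists of a *shape* and a vector of $K$ *exponents* in $[1,2n]$. The shape specifies a sign $\varepsilon$ and a list of at most $N^2\Delta$ pairs $(u,a)\in S_t\times\mathrm{Anc}(t)$. It also gives each list entry $N$ coefficients from $\{0,\ \pm M\pm(s(t)-1)\}$. Each list position has $N$ of the exponents reserved for it. An entry thus describes a triple $(u,a,c)$, where $c$ is a sum of at most $N$ monomials.

Given the anchor prices, a hypothesis makes a bid of sign $\varepsilon$ on the vertices $u$ that it lists. The value $b_u$ is the minimum of $c+x_a$ over its triples $(u,a,c)$ if $\varepsilon=+1$, and the maximum if $\varepsilon=-1$.

There are $2^{O(K\log\log n)}$ shapes. The set $\mathcal H_t$ of hypotheses therefore has $\log|\mathcal H_t|=O(K\log n)$, and
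$$r+\log|\mathcal H_t|\le Q.\tag{1}$$

A node is a *head* if its distance from the root is divisible by $\Delta$. The *head of $t$* is the nearest head on the path from $t$ to the root, possibly $t$ itself. An *epoch* of $t$ is one call of its head. Put $R_t=48rQ+1$ for heads and $R_t=48r+1$ for other nodes. Each node stores a *memory* $\mu_t\colon\mathcal H_t\to\mathbb Q_{>0}$.

**Solve$(t)$.** The prices on $\mathrm{Anc}(t)\cup\mathrm{Low}(t)$ are given and stay fixed.

1. If $t$ is a head, reset the memory of every node whose head is $t$ to the uniform probability distribution.
2. Set $w=2^{-r}\mu_t$.
3. Perform $R_t$ *rounds*, each consisting of the following steps.
   * (a) Choose prices $y$ on $S_t$ with $\sum_hw(h)g_h(y,f)\le1/16$ for all $f$. Set $x_u=y_u$ for $u\in S_t$.
   * (b) Call Solve on the children of $t$ in order. Record the resulting prices on $U_t$.
   * (c) For $u\in S_t$, let $z_u$ be the largest price of a successor if Even owns $u$, and the smallest otherwise. Set $f_u=+1$ if $y_u<(-1)^{\Omega(u)}MX^{\Omega(u)}+z_u$, and $f_u=-1$ otherwise.
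   * (d) Multiply each $w(h)$ by $(32+16g_h(y,f))/33$.
4. Add $w$ to $\mu_t$. Give each $v\in U_t$ the median of its recorded prices.

Step 3(a) is possible by Lemma 4.1, and Lemma 4.6 will implement it efficiently. The number of rounds of a node in one epoch is at most
$$(48rQ+1)(48r+1)^{\Delta-1}=2^{O((\log\log n)^2)}<2^r.\tag{2}$$
If $w$ has total weight at most $1$, then by 3(a) it still does after 3(d). Induction over the calls of an epoch, using (2), gives
$$\sum_hw(h)\le1\quad\text{and}\quad\sum_h\mu_t(h)\le2^r\quad\text{at all times.}\tag{3}$$

### Correctness

We analyse the algorithm from Even's side. Let $G$ be $G_0$ with an additional edge from each of its vertices to $\oplus$. Walks have at least one edge. For a walk $P$ in $G$, let $p$ be the largest priority of a vertex at which an edge of $P$ starts. For $0\le s<M$ define
$$\rho_s(P)=\big((-1)^pM-s\big)X^p.$$
The slack $s$ pays for discarding the smaller priorities.

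**Lemma 4.2.** *Let a walk $P$ in $G$ be the concatenation of $P_1,\dots,P_q$, and let $0\le s_i<M$ for all $i$.*

1. *If $s_i<s<M$ for all $i$, then $\rho_s(P)<\sum_i\rho_{s_i}(P_i)$.*
2. *If $P$ is closed, then $\sum_i\rho_{s_i}(P_i)>0$.*

*Proof.* Let $p$ be the exponent of $\rho_s(P)$. No larger exponent occurs in the sum. If $p$ is even, at least one piece contributes to $X^p$, and each contribution $M-s_i$ is positive. This proves the first claim for even $p$. It also proves the second claim, because $p$ is even on closed walks.

If $p$ is odd, the unique vertex of priority $p$ starts only one edge of $P$. Otherwise $G_0$ would have a closed walk with largest priority $p$. The coefficient of $X^p$ in the sum is therefore $-M-s_i>-M-s$ for a single $i$. ∎

An *$A$-walk* is a walk in $G$ that ends in $A$ and does not visit $A$ earlier. A vertex $v\in W_0\setminus A$ is *$(A,s)$-covered* if
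$$x_v\ge\rho_s(P)+x_a$$
for some $A$-walk $P$ from $v$ to a vertex $a$. Increasing $s$ or $x_v$ preserves this property.

A call of $t$ is *clean* if all vertices of $\mathrm{Low}(t)\cap W_0$ are $(\mathrm{Anc}(t),s^-(t))$-covered. It *succeeds* if, on return, all vertices of $U_t\cap W_0$ are $(\mathrm{Anc}(t),s(t))$-covered. A *fault* is a clean call that does not succeed. A round is *bad* if one of the calls in its step 3(b) is a fault. These notions serve only the analysis.

For the next two lemmas fix $t$, and write $S=S_t$, $A=\mathrm{Anc}(t)$ and $s=s(t)-1$. A *segment* is a walk in $G$ from $S$ to $S\cup A$ with no inner vertex in $S\cup A$. An $A$-walk starting in $S$ splits uniquely into segments. Its *cost* is the sum of their values $\rho_s$.

By Lemma 4.2(2), deleting the part between two visits to the same vertex of $S$ lowers the cost. So if there is an $A$-walk from $u$ to $a$, there is a cheapest one, and it has at most $N$ segments. Denote its cost by $c(u,a)$, and put
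$$b_u=\min_a\big(c(u,a)+x_a\big)\qquad(u\in S\cap W_0).\tag{4}$$
The edge to $\oplus$ ensures that the minimum is over a nonempty set.

**Lemma 4.3.** *For every epoch there is a hypothesis $h^*\in\mathcal H_t$ of sign $+1$ whose bid is (4) in every call of $t$ in that epoch.*

*Proof.* The costs $c(u,a)$ do not depend on any prices, and they have the form permitted in a triple. The anchors of the head of $t$ keep their prices throughout the epoch. For each $u$ it therefore suffices to list one of them that minimises $c(u,a)+x_a$. There are at most $N(\Delta-1)$ other anchors, and we list all for which $c(u,a)$ exists. This takes at most $N^2\Delta$ triples. ∎

**Lemma 4.4.** *In a clean call, consider a round that is not bad. Then $h^*$ has gain $0$ or $1$. If the gain is $0$, the recorded prices make every vertex of $U_t\cap W_0$ $(A,s+1)$-covered.*

*Proof.* By (∗), an $A$-walk starting in $\mathrm{Low}(t)$ avoids $S$. Also $s^-(c_1)=s^-(t)$ and $s^-(c_{i+1})=s(c_i)$. By induction on $i$, every child call in the round is clean and hence succeeds. Consequently:

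(∗∗) Every vertex of $W_0$ in $\mathrm{Low}(t)\cup(U_t\setminus S)$ is $(A\cup S,s-1)$-covered.

Extend $b$ to $A$ by $b_a=x_a$. By (4), every segment $P$ from $u$ to $v'$ satisfies $b_u\le\rho_s(P)+b_{v'}$.

Suppose that the largest surplus $\theta$ of $h^*$ is nonnegative. Let $u$ be a maximiser and let $uv$ be an edge of $G_0$. If $v\in A\cup S$, let $P$ be this edge. Otherwise (∗) and (∗∗) provide a walk covering $v$, and we let $P$ be $uv$ followed by that walk. In both cases $P$ is a segment, say ending in $v'$. Lemma 4.2(1) and the choice of $\theta$ give
$$\rho_0(uv)+x_v>\rho_s(P)+x_{v'}\ge\rho_s(P)+b_{v'}-\theta\ge b_u-\theta=y_u.$$
This holds for one successor $v$ if Even owns $u$, and for all successors otherwise. Hence $f_u=+1$ at every maximiser. The gain is therefore $1$ if $\theta>0$, and $0$ if $\theta\le0$.

If the gain is $0$, then $y_u\ge b_u$ throughout $S\cap W_0$. By Lemma 4.2(1), the walk attaining $b_u$ shows that $u$ is $(A,s+1)$-covered. For any other vertex of $U_t\cap W_0$, take the walk given by (∗∗). If it ends in some $u\in S$, append the walk attaining $b_u$. Lemma 4.2(1) applies again. ∎

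The next lemma is the core of the argument. Its proof uses that a call can never decrease the memory within an epoch, however wrong its input is.

**Lemma 4.5.** *A head has no faults. Every other node has at most $2Q$ faults in each epoch.*

*Proof.* We use induction from the leaves. Fix $t$, an epoch of $t$, and the hypothesis $h^*$ of Lemma 4.3. Each child of $t$ is a head or has the same epochs as $t$. So $t$ has at most $2r\cdot2Q=4rQ$ bad rounds in this epoch.

Consider a fault of $t$ with $\beta\le R_t/12$ bad rounds. Some vertex of $U_t\cap W_0$ is not covered by its median price. It is then uncovered in at least $R_t/2$ rounds. By Lemma 4.4, $h^*$ has gain $1$ in at least $R_t/2-\beta$ rounds, and gain $-1$ in at most $\beta$ rounds. Since $\log(33/32)<1/16$ and $\log(3/2)>1/2$, the call multiplies $w(h^*)$ by at least
$$\Big(\frac{32}{33}\Big)^{R_t}\Big(\frac32\Big)^{R_t/2-\beta}2^{-\beta}\ \ge\ 2^{3R_t/16-3\beta/2}\ \ge\ 2^{R_t/16}.\tag{5}$$

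Let $t$ be a head. Its call has at most $4rQ\le R_t/12$ bad rounds, and initially $w(h^*)\ge2^{-Q}$ by (1). If the call were a fault, (5) would give $w(h^*)>1$, contradicting (3).

Let $t$ not be a head. At most $Q$ of its calls have more than $R_t/12>4r$ bad rounds. In every other fault the factor (5) exceeds $2^r$, so step 4 at least doubles $\mu_t(h^*)$. This value starts at $1/|\mathcal H_t|$, never decreases during the epoch, and stays at most $2^r$. By (1) it doubles at most $Q$ times. ∎

### Running time

There are too many hypotheses to list, so we handle them in classes.

**Lemma 4.6.** *The algorithm can be implemented so that every price has $(\log n)^{O(1)}$ terms with $O(\log n)$-bit coefficients, and choosing $y$ and maintaining $w$ and $\mu_t$ take time $2^{(\log n)^{0.8+o(1)}}$ per round.*

*Proof.* Each node maintains a partition of $[1,2n]$ into intervals, which is trivial at the start of an epoch. Two hypotheses are in the same *class* if

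* they have the same shape,
* corresponding exponents lie in the same interval, and
* their exponent vectors have the same pattern of equalities and inequalities.

We keep $w$ and $\mu_t$ constant on classes. The size of a class is a product of binomial coefficients, so its total weight is easy to compute.

*Choosing $y$.* First make each exponent in $[1,2n]$ that occurs in an anchor price a singleton interval. Define the *load* of a set $I$ of exponents as
$$\sum_hw(h)\cdot(\text{number of coordinates of the exponent vector of }h\text{ in }I).$$
The total load is at most $K$. Refine the partition until every non-singleton interval has load at most $\delta=1/(32NK)$. To do so, go from left to right, repeatedly cutting off a longest, possibly empty, interval of load at most $\delta$ and then one singleton. This makes $O(K/\delta)$ cuts. Each is found by binary search, evaluating loads by a temporary refinement.

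Pick one representative from each class and give it the total weight of its class. Find $y$ as in Lemma 4.1 for their bids, by trying all systems of equations and all $f$. The equations use at most $N$ representatives. So $y$ has at most $NK$ *new* exponents, meaning exponents that occur in no anchor price.

Call a class *disturbed* if it uses a non-singleton interval containing a new exponent. The disturbed classes have total weight at most $NK\delta=1/32$.

Take two members of an undisturbed class. Map the exponents of the first to those of the second, and fix all exponents of $y$ and of the anchor prices. This map is well defined and strictly increasing. It therefore preserves every comparison used to compute bids and gains, and the two members have the same gain for every $f$. It follows that
$$\sum_hw(h)g_h(y,f)\le0+2\cdot\tfrac1{32}=\tfrac1{16},$$
as step 3(a) requires. Finally make the new exponents singletons. Now no class is disturbed, so step 3(d) keeps $w$ constant on classes.

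*Sizes and time.* Each node on the recursion stack contributes at most $NK$ exponents. The anchor prices and $y$ thus use at most $1+JNK$ exponents in total. If the absolute values of the coefficients of each anchor price sum to at most $C$, then those of each $y_u$ sum to at most $2N(C+2MN)$. Hence coefficients have $O(J\log N+\log M)=O(\log n)$ bits. Medians only copy existing prices.

Each round adds $(\log n)^{O(1)}$ intervals. By (2) there are at most $2^{O((\log\log n)^2)}$ intervals, and hence at most $2^{O(K(\log\log n)^2)}$ classes. After $i$ rounds of an epoch, the weights have the common denominator $|\mathcal H_t|\,33^i\,2^{r(i+1)}$, so their bit length is also $2^{O((\log\log n)^2)}$. Trying all systems of at most $N$ equations dominates the work and takes time $2^{O(NK(\log\log n)^2)}\le2^{(\log n)^{0.8+o(1)}}$. ∎

*Proof of Theorem 1.2.* Games of size below an absolute constant are solved directly. Otherwise apply Proposition 1.1 with $r$ as the width bound.

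If it reports failure, then $k>r$ and so $\log n<k^{10}$. We then run the $n^{O(\log n)}$-time algorithm for general parity games [CJK+17], which takes time $2^{O(k^{20})}$. This case does not occur if $k\le(\log n)^{1/10}$.

Otherwise we have a hierarchy with $N=O(r^2\log r)$, and we call Solve on its root. The root is a head and its call is clean, so the call succeeds by Lemma 4.5. For each $v\in W_0$ there is thus a walk $P$ to $\oplus$ with
$$x_v\ge\rho_{s(\mathrm{root})}(P)+X^{2n+1}>0.$$

Lemmas 4.2–4.5 apply to the same run from Odd's side. Use $G_1$, $\ominus$ and sign $-1$, replace $-s$ by $+s$ in $\rho_s$, and reverse all comparisons of prices. The inequality in Lemma 4.4 is strict, so the tie rule in step 3(c) plays no role. This gives $x_v<0$ on $W_1$. The signs of the final prices therefore determine the winning regions.

It remains to bound the time. With each call of $t$ we pass, for each $u\in U_t$, the best price for its owner among its successors outside $U_t$, if it has any. These prices are fixed during the call. The corresponding data for the children, and the values $z_u$, can then be computed by inspecting only pairs of vertices in $U_t$. By Lemma 4.6, a round costs $|U_t|^2\,2^{O(J)}$ apart from its recursive calls. This bound also covers medians and resets.

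Since $R_t\le49r$ for non-heads and $R_t\le49rQ$ for heads, a node of level $j$ performs at most
$$(49r)^{J-j+1}Q^{\lceil J/\Delta\rceil}=r^{J-j+1}\,2^{O(J)}$$
rounds in the entire run. The sets of level $j$ are disjoint, so their squared sizes sum to at most $nr^j$. Using $r^J\le nr$, the total time is
$$\sum_{j=1}^Jnr^j\cdot r^{J-j+1}\,2^{O(J)}=n^2\,2^{O(J)}=n^{2+O(1/\log\log n)}.$$
The construction of the hierarchy takes time $2^{O(r)}n^2(\log n)^{O(1)}$, which is within this bound. ∎
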